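# Pure Exploration in Linear Bandits with Exchangeable Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model that is wrong by at most $\gamma_{\max}$ on every arm can force a pure exploration algorithm to lose about $\sqrt d\,\gamma_{\max}$. We ask whether this loss remains when the player can inspect a few other draws of the misspecification, from a law that is otherwise arbitrary and unknown. We give a fixed-budget algorithm that removes the factor $\sqrt d$ by adding these draws to its own observations, together with a matching lower bound. In the polynomial regime, the minimax mistake probability with $K-1$ extra draws tends to $\min(1,\lfloor\rho\rfloor/K)$, where $\rho$ is an explicit ratio of logarithms. We deduce that no extra draws are needed if the misspecification is independent of the parameter and the law of either one is known. With $n$ arms and any fixed $r$, a budget of order $dn^{1/r}$, up to noise and logarithmic factors, then gives loss $O(r\gamma_{\max})$.

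## 1. Introduction

The same set of options is often tested many times. An advertiser runs one catalogue of ads against a series of audiences, and an engineer tunes one grid of hyperparameters on a series of datasets. A linear model never fits such a task exactly, and its errors may be large, highly correlated across options, and different each time. Past errors therefore need not predict the present ones. Still, there is often no reason to expect that today's errors are more harmful than those of any other day. We study what this symmetry is worth.

Our starting point is the fixed-budget misspecified linear bandit of Alieva et al. (2021). There are $n$ arms $x_i\in\mathbb R^d$ with expected rewards $y_i=\langle\theta,x_i\rangle+\gamma_i$, where $|\gamma_i|\le\gamma_{\max}$, and the player must name the best arm after $T$ noisy pulls. Their halving algorithm needs the gap of the $i$th best arm to exceed a multiple of $\sqrt{\min(i,d)}\,\gamma_{\max}$, and they ask whether this can be relaxed in some settings. Their analysis allows $\gamma$ to be tailored to $\theta$, whereas their experiments draw $\gamma$ independently of $\theta$. Is the tailoring what causes the square root?

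To answer this, we give the player $K-1$ *controls*. These are bandits on the same arms with known parameter, whose misspecification vectors are exchangeable with that of the real task. Let $\Delta$ be the smallest gap and $\sigma$ the noise level, and put

$$T_e=T\min\Big(1,\frac{\Delta^2}{\sigma^2}\Big),\qquad d_e=\frac{d\,\gamma_{\max}^2}{\Delta^2}.$$

Worst-case guarantees cover $d_e\lesssim1$. We consider the opposite case, $1\ll d_e\le d\ll T_e\ll n$, with all quantities polynomially related and $\Delta/\gamma_{\max}$ at least a suitable constant. We show that the minimax mistake probability tends to

$$\min\Big(1,\frac{\lfloor\rho\rfloor}{K}\Big),\qquad \rho=\lim\frac{\log(n/d_e)}{\log(T_e/d_e)},\tag{1}$$

provided $\rho$ is not an integer. For example, let $n=d^4$, $T=d^{1.9}$ and $\Delta=\sigma=40\gamma_{\max}$. With two controls, every algorithm errs with probability tending to one on some instance. With 29 controls, our algorithm errs with probability at most $1/10+o(1)$ on every instance.

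The factor $\sqrt d$ has been studied closely. Building on Du et al. (2020), Lattimore et al. (2020) showed that loss $O(\sqrt d\,\gamma_{\max})$ is attainable from about $d$ arms; see also Van Roy & Dong (2019). They also showed that loss much below $\sqrt{d/\log n}\,\gamma_{\max}$ can require pulling a constant fraction of all arms. Their obstruction is essentially the case $K=1$ of (1). Later algorithms for misspecified pure exploration pay a design-dependent factor, which is again $\sqrt d$ in the worst case (Camilleri et al., 2021; Zhu et al., 2022).

The known ways around this obstruction restrict either the linear model or the shape of the errors. They assume a sparse parameter (Dong & Yang, 2023), special kernel spectra (Maran & Szepesvári, 2026), errors that are a small multiple of the gaps (Liu et al., 2023; Liu et al., 2024), or errors drawn independently across arms from a parametric family (Wan et al., 2023). We allow any arms, any parameter and any law of the bounded vector $\gamma$. We know of no earlier guarantee in this generality that avoids $\sqrt d$ with a budget polynomially smaller than $n$.

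Several ingredients are borrowed. Discarding arms by rank follows Karnin et al. (2013) and Alieva et al. (2021). Deliberately adding more error of the kind already present recalls simulation–extrapolation (Cook & Stefanski, 1994), although we do not extrapolate. Turning a count of bad indices into a probability is the basic step of conformal prediction (Vovk et al., 2005). Our analysis compares runs that each see all misspecification vectors except their own, as in the number-on-forehead model (Chandra et al., 1983).

Section 2 defines the problem. Sections 3 and 4 present and analyze the algorithm. Section 5 proves the lower bound and (1). Section 6 removes the controls when $\gamma$ and $\theta$ are independent, and Section 7 concludes.

## 2. Problem Statement

The player is given arms $x_1,\dots,x_n\in\mathbb R^d$ with $n\ge2d$, which form the rows of a matrix $X$. We identify arms with their indices in $[n]$ and write $\|w\|_V=\sqrt{w^\top Vw}$. For upper bounds we assume that the arms span $\mathbb R^d$, since otherwise we can work in their span.

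An instance consists of the arms, a vector $\theta$, a noise law, and a joint law for vectors $\gamma^1,\dots,\gamma^K\in[-\gamma_{\max},\gamma_{\max}]^n$. The joint law is *exchangeable*: permuting the $K$ vectors does not change it. It is unknown to the player and may depend on $\theta$. For example, an adversary may choose $\theta$ and $K$ vectors together, provided that the vectors are then shuffled.

The vectors are drawn once and define $K$ bandits:

- In bandit 1, the *target*, arm $i$ has expected reward $y_i=\langle\theta,x_i\rangle+\gamma^1_i$.
- In bandit $j\ge2$, a *control*, arm $i$ has expected reward $\gamma^j_i$.

A task with a known nonzero parameter becomes a control once its linear part is subtracted.

A pull selects a bandit and an arm, and returns the expected reward plus noise. The noise variables are i.i.d., mean-zero, $\sigma$-subgaussian and independent of the $\gamma^j$. After at most $T$ pulls in total, the player outputs an arm $\hat\imath$. Its *loss* is $\max_iy_i-y_{\hat\imath}$, and a *mistake* is a positive loss.

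For given $n,d,K,T$ and positive $\Delta,\gamma_{\max},\sigma$, let $P^*$ be the minimax mistake probability over instances in which the best arm of the target almost surely leads all others by at least $\Delta$.

## 3. Algorithm

Halving can fail if the fitted misspecification badly undervalues the best arm. For a fixed set of sampled arms, the target is no more likely to cause this than a control is. After one elimination, however, the surviving arms depend on $\gamma^1$, and the symmetry is lost.

We preserve the symmetry by ranking arms according to the *sum* of the fits of a group of bandits that includes the target. This sum is the same whichever member of the group carries $\theta$. A control in the group may now be the one that undervalues the best arm. So we also search among the arms that each control undervalues most, and in that branch we remove the control from the group. Each step shrinks the candidate set and removes at most one member, so a group of $r+1$ lasts for $r$ steps.

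The inputs are the budget $T$, integers $1\le r<K$ and $m$, and $\delta\in(0,1)$. Set

$$M=\big\lceil(n/m)^{1/r}\big\rceil,\quad L=\ln\frac{3nK^{r+1}}{\delta},\quad \kappa=\sqrt{\frac{2(r+1)ML}{m}},\quad N=\Big\lfloor\frac{T}{3K(eK)^rm}\Big\rfloor .$$

We use four operations.

**Measuring.** To measure an arm in a bandit, pull it $N$ times and average. The result is stored, and the pair is never measured again.

**Sampling.** At the start, draw independent uniform $U_{t,s}\in(0,1]$ for $0\le t\le r$ and $s\in[m]$. For $S\subseteq[n]$, let $Q_t(S)=S$ if $|S|\le m$. Otherwise $Q_t(S)$ consists of the elements of $S$ at positions $\lceil U_{t,s}|S|\rceil$, $s\in[m]$, when $S$ is listed in increasing order.

**Ranking.** $\mathrm{Top}(S,w)$ is the set of $\lceil|S|/M\rceil$ arms of $S$ with the largest $\langle w,x_i\rangle$. Ties are broken by index.

**Fitting.** Let $C$ be a set of $2d$ arms that maximizes $\det V$, where $V=\sum_{c\in C}x_cx_c^\top$. For $u\in\mathbb R^n$, put $\mathrm{LS}(u)=V^{-1}\sum_{c\in C}u_cx_c$. Then $\mathrm{Fit}(u,Q)$ is the minimizer of

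$$\Phi(w)=\max_{q\in Q}|u_q-\langle w,x_q\rangle|+\kappa\,\|w-\mathrm{LS}(u)\|_V\tag{2}$$

that is closest to $\mathrm{LS}(u)$ in $\|\cdot\|_V$. It is unique because the minimizers form a nonempty compact convex set. It uses only the entries of $u$ on $C\cup Q$.

> **Algorithm 1** `MaskedExploration`
>
> 1. Measure the arms of $C$ in every bandit.
> 2. For each $J\subseteq[K]$ with $1\in J$ and $|J|=r+1$, call `Explore`$(0,[n],J)$.
> 3. Return the arm with the largest measurement in the target.

> **Algorithm 2** `Explore`$(t,S,J)$
>
> 1. Measure the arms of $Q=Q_t(S)$ in every bandit of $J$. If $t=r$, return.
> 2. For $j\in J$, set $z_j=\mathrm{Fit}(\text{measurements of bandit }j,\ Q)$.
> 3. Call `Explore`$\big(t+1,\ \mathrm{Top}(S,\sum_{j\in J}z_j),\ J\big)$.
> 4. For each control $j\in J$, call `Explore`$\big(t+1,\ \mathrm{Top}(S,-z_j),\ J\setminus\{j\}\big)$.

**Theorem 1.** *Suppose $m\ge\max(2d,2L)$ and $N\ge1$. Then `MaskedExploration` uses at most $T$ pulls. For every $\eta>0$, its loss is at most*

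$$(r+1)\left[\left(7+16\sqrt{\frac{(r+1)dML}{m}}\right)\gamma_{\max}+15\eta\right],\tag{3}$$

*except with probability at most*

$$\frac rK+\delta+4Kn\exp\Big(-\frac{N\eta^2}{2\sigma^2}\Big).\tag{4}$$

Once $m\ge(r+1)dML$, the coefficient of $\gamma_{\max}$ is at most $23(r+1)$, whatever the dimension. For fixed $r$ and up to logarithms, this requires $m\approx d(n/d)^{1/(r+1)}$. Like the method of Alieva et al. (2021), the algorithm does not need to know $\sigma$, $\gamma_{\max}$ or the gaps.

For the analysis, draw in advance the noise of $N$ pulls of every arm in every bandit. Let $\xi^j\in\mathbb R^n$ hold the noise averages of bandit $j$, and put $u^j=\gamma^j+\xi^j$. Measurements of the target are entries of $X\theta+u^1$, and measurements of control $j$ are entries of $u^j$. Call a vector $\xi$ *small* if $\|\xi\|_\infty\le\eta$ and $\|X\,\mathrm{LS}(\xi)\|_\infty\le\eta$. Define

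$$p=\frac1{2(r+1)M},\qquad \delta'=\frac{\delta}{K^{r+1}},\qquad\lambda=\kappa\sqrt{2d},\qquad B=(3+4\lambda)\gamma_{\max}+7\eta .$$

The first lemma collects what we need about fitting. It is proved in Section 4.

**Lemma 2.**

*(a) $\mathrm{Fit}(u+X\theta,Q)=\mathrm{Fit}(u,Q)+\theta$.*

*(b) Each $\xi^j$ is small with probability at least $1-4n\exp(-N\eta^2/(2\sigma^2))$.*

*(c) Fix $t$ and a nonempty set $S$. With probability at least $1-\delta'$ over $Q=Q_t(S)$, the following holds for all $u=\gamma+\xi$ with $\|\gamma\|_\infty\le\gamma_{\max}$ and $\xi$ small: at most $p|S|$ arms $i\in S$ have $|\langle\mathrm{Fit}(u,Q),x_i\rangle|>B$.*

Fix an arm $a$ that maximizes $\langle\theta,x_a\rangle$. Call an arm $b$ *good* if

$$\langle\theta,x_b\rangle\ge\langle\theta,x_a\rangle-2(r+1)B.$$

For $i\in[K]$, let *run $i$* be the execution in which bandit $i$ plays the role of the target. It has target measurements $X\theta+u^i$, control measurements $u^j$ for $j\ne i$, and starts from the groups $J$ that contain $i$. All runs share the numbers $U_{t,s}$, and run 1 is the real one. A run *succeeds* if it measures a good arm in its target.

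**Lemma 3.** *Fix all $\gamma^j$ and $\xi^j$, with every $\xi^j$ small. Let $J\subseteq[K]$ have size $r+1$. With probability at least $1-(r+1)\delta'$, some run $i\in J$ succeeds.*

*Proof.* We define a path $(S_t,J_t)$ for $0\le t\le r$, starting from $S_0=[n]$ and $J_0=J$. At step $t<r$, write $\beta_j=\mathrm{Fit}(u^j,Q_t(S_t))$ for $j\in J_t$, and apply one of two rules.

1. If $a\in\mathrm{Top}(S_t,-\beta_j)$ for some $j\in J_t$, take the least such $j$. Set $S_{t+1}=\mathrm{Top}(S_t,-\beta_j)$ and $J_{t+1}=J_t\setminus\{j\}$.
2. Otherwise, put $z=\theta+\sum_{j\in J_t}\beta_j$. Set $S_{t+1}=\mathrm{Top}(S_t,z)$ and $J_{t+1}=J_t$.

Since $|J_t|\ge r+1-t$, every $J_t$ is nonempty.

We claim that every run $i\in J_t$ calls `Explore`$(t,S_t,J_t)$. This holds for $t=0$. Suppose it holds for $t$, and let $i\in J_{t+1}$. By Lemma 2(a), in that call run $i$ computes $z_i=\theta+\beta_i$, and $z_j=\beta_j$ for $j\ne i$. Under rule 1, the removed index is a control of run $i$, so line 4 makes the required call. Under rule 2, the sum of the fits is $z$, so line 3 makes it. This proves the claim.

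The set $S_t$ depends only on the numbers $U_{t',s}$ with $t'<t$. Hence, with probability at least $1-r\delta'$, the conclusion of Lemma 2(c) holds for $S_t$ at every step $t<r$. Suppose that it does.

We have $|S_r|=\lceil n/M^r\rceil\le m$. So if $a\in S_r$, every run in $J_r$ measures $a$ and succeeds.

Otherwise, let $t$ be the step with $a\in S_t\setminus S_{t+1}$. This step must use rule 2. For $j\in J_t$, let

$$E_j=\{b\in S_t:|\langle\beta_j,x_b\rangle|>B\},\qquad\text{so that } |E_j|\le p|S_t|.$$

The set $\mathrm{Top}(S_t,-\beta_j)$ is larger than $E_j$, so it contains an arm $b'\notin E_j$. It does not contain $a$. Therefore

$$\langle\beta_j,x_a\rangle\ge\langle\beta_j,x_{b'}\rangle\ge-B\qquad\text{for every }j\in J_t.$$

Now let $b\in S_{t+1}$ lie outside all the $E_j$. Since $b$ was ranked above $a$,

$$\langle\theta,x_b\rangle+(r+1)B\ \ge\ \langle z,x_b\rangle\ \ge\ \langle z,x_a\rangle\ \ge\ \langle\theta,x_a\rangle-(r+1)B,$$

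so $b$ is good. The union of the $E_j$ has at most $(r+1)p|S_t|\le|S_{t+1}|/2$ elements. Thus at least half of $S_{t+1}$ is good.

The event that $a$ leaves at step $t$, and the set $S_{t+1}$, are determined by the $U_{t',s}$ with $t'\le t$. So the probability that at least half of $S_{t+1}$ is good while $Q_{t+1}(S_{t+1})$ has no good arm is at most $2^{-m}\le e^{-L}\le\delta'$. Every run in $J_{t+1}$ measures that sample, which completes the proof. □

*Proof of Theorem 1.* Each call makes at most $r+1$ further calls. Using $(r+1)^r/r!\le e^r$, the number of calls is at most

$$\binom{K-1}{r}\sum_{t=0}^r(r+1)^t\le\frac{K^r}{r!}\cdot2(r+1)^r\le2(eK)^r .$$

Each call takes at most $Km$ measurements, and so does the set $C$. The total number of pulls is therefore at most $3K(eK)^rmN\le T$.

Let $\mathcal E$ be the event that every $\xi^j$ is small. Condition on values of the $\gamma^j$ and $\xi^j$ for which $\mathcal E$ holds. We have $\binom K{r+1}(r+1)\delta'\le\delta$. By Lemma 3 and a union bound, with probability at least $1-\delta$ every set of $r+1$ runs contains a successful one. In that case at most $r$ runs fail. It follows that

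$$\sum_{i=1}^K\mathbb P[\mathcal E\text{ and run }i\text{ fails}]\le r+K\delta .$$

The pairs $(\gamma^j,\xi^j)$ are exchangeable and independent of the $U_{t,s}$. The event $\mathcal E$ is symmetric in these pairs, and the arms that a run measures in its target do not depend on the order of its controls. Hence the $K$ terms are equal, and each is at most $r/K+\delta$. By Lemma 2(b), outside an event of probability at most (4), $\mathcal E$ holds and run 1 measures a good arm $b$.

In that case,

$$y_{\hat\imath}\ge y_b-2\eta\ge\langle\theta,x_a\rangle-2(r+1)B-\gamma_{\max}-2\eta\ge\max_iy_i-2(r+1)B-2\gamma_{\max}-2\eta .$$

As $r+1\ge2$, the loss is at most $(r+1)[(7+8\lambda)\gamma_{\max}+15\eta]$, which equals (3). □

## 4. Analysis of `Fit`

We prove Lemma 2 using two known arguments, which we include for completeness. The first shows that $C$ is a volumetric spanner (Hazan & Karnin, 2016). It is the determinant exchange argument of Bhaskara et al. (2023), who also construct spanners of size $O(d)$ in polynomial time.

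**Lemma 4.** *Every arm satisfies $\|x_i\|_{V^{-1}}\le1$.*

*Proof.* For $i\in C$, this follows from $V\succeq x_ix_i^\top$. For $i\notin C$, let $W=V+x_ix_i^\top$, and let $h_c=x_c^\top W^{-1}x_c$ for $c\in C\cup\{i\}$. These $2d+1$ numbers sum to $d$. Since $\det(W-x_cx_c^\top)=(1-h_c)\det W$, the maximality of $C$ makes $h_i$ the smallest of them. Thus $h_i<1/2$. By the Sherman–Morrison formula, $h_i=g/(1+g)$ with $g=\|x_i\|_{V^{-1}}^2$, so $g<1$. □

The second uses the perceptron-style cover of Zhang (2002).

**Lemma 5.** *Fix $t$ and a nonempty set $S$, and let $Q=Q_t(S)$. With probability at least $1-\delta'$, for every $w\in\mathbb R^d$, all but at most $p|S|$ arms $i\in S$ satisfy*

$$|\langle w,x_i\rangle|\le\max_{q\in Q}|\langle w,x_q\rangle|+2\kappa\|w\|_V .$$

*Proof.* The claim is immediate if $|S|\le m$, and it follows from Lemma 4 if $\kappa>1$. Otherwise let $k=\lfloor\kappa^{-2}\rfloor\ge1$. By scaling, it suffices to treat $\|w\|_V=1$.

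Let $\mathcal W$ be the set of sums of at most $k$ vectors of the form $\pm\kappa V^{-1}x_i$. Then $|\mathcal W|\le(3n)^k$. We first find $v\in\mathcal W$ with $\|X(w-v)\|_\infty\le\kappa$. Start from $v=0$. While some arm has $|\langle w-v,x_i\rangle|>\kappa$, add $\kappa V^{-1}x_i$ to $v$ with the sign of that inner product. This changes $\|w-v\|_V^2$ by

$$-2\kappa|\langle w-v,x_i\rangle|+\kappa^2\|x_i\|_{V^{-1}}^2<-\kappa^2,$$

so the process stops within $k$ steps.

For $v\in\mathcal W$, let $H_v$ consist of the $\lfloor p|S|\rfloor+1$ arms of $S$ with the largest $|\langle v,x_i\rangle|$. Since $pm=L/\kappa^2\ge kL$, the sample misses $H_v$ with probability at most $e^{-kL}$. It therefore meets every $H_v$, except with probability at most $(3ne^{-L})^k=(\delta')^k\le\delta'$.

On this event, take the $v$ found for $w$, and take $q\in Q\cap H_v$. Every $i\in S\setminus H_v$ satisfies

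$$|\langle w,x_i\rangle|\le|\langle v,x_q\rangle|+\kappa\le|\langle w,x_q\rangle|+2\kappa .$$

So the exceptions lie in $H_v\setminus\{q\}$, which has at most $p|S|$ elements. □

*Proof of Lemma 2.* (a) We have $\mathrm{LS}(u+X\theta)=\mathrm{LS}(u)+\theta$. So adding $X\theta$ to $u$ translates both the objective (2) and the tie-breaking rule by $\theta$.

(b) The entries of $\xi^j$ are independent and $\sigma/\sqrt N$-subgaussian. Also,

$$\langle\mathrm{LS}(\xi^j),x_i\rangle=\sum_{c\in C}(x_i^\top V^{-1}x_c)\,\xi^j_c,$$

and the squares of the coefficients sum to $\|x_i\|^2_{V^{-1}}\le1$. Now apply the subgaussian tail bound to these $n$ sums and to the $n$ entries.

(c) Least squares is an orthogonal projection, so $\|\mathrm{LS}(\gamma)\|_V^2\le\sum_{c\in C}\gamma_c^2\le2d\gamma_{\max}^2$. Hence the point $w_0=\mathrm{LS}(\xi)$ satisfies

$$\max_{q\in Q}|u_q-\langle w_0,x_q\rangle|\le\gamma_{\max}+2\eta,\qquad\kappa\|w_0-\mathrm{LS}(u)\|_V\le\lambda\gamma_{\max}.$$

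Let $\beta=\mathrm{Fit}(u,Q)$ and $w=\beta-w_0$. Then $\Phi(\beta)\le\Phi(w_0)\le(1+\lambda)\gamma_{\max}+2\eta$. By the triangle inequality,

$$\max_{q\in Q}|\langle w,x_q\rangle|+2\kappa\|w\|_V\le2\Phi(\beta)+(\gamma_{\max}+2\eta)+2\lambda\gamma_{\max}\le B-\eta .$$

Lemma 5 and $\|Xw_0\|_\infty\le\eta$ finish the proof. □

## 5. Lower Bound

We now show that the term $r/K$ in Theorem 1 is necessary. Lattimore et al. (2020) hide the best arm among nearly orthogonal vectors. We combine many copies of their construction, so that each of $r$ misspecification vectors hides a different coordinate of the same best arm.

**Theorem 6.** *Let $\gamma_{\max}\le\Delta$. Let $1\le r\le K$, $G\ge1$ and $A\ge2$ be integers, and put $d_0=\lceil16(\Delta/\gamma_{\max})^2\ln A\rceil$. If $GA^r\le n$ and $Grd_0\le d$, then*

$$P^*\ge\frac rK\left(1-\frac r{GA}-\sqrt{\frac{rT_e}{GA}}\right).$$

*This holds with Gaussian noise, even if $\gamma^2,\dots,\gamma^K$ are revealed exactly and for free.*

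*Proof.* **Arms.** There exist unit vectors $v_1,\dots,v_A\in\mathbb R^{d_0}$ whose pairwise inner products are at most $\gamma_{\max}/(2\Delta)$ in absolute value. Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the probability of a violation by

$$A(A-1)\exp\big(-d_0\gamma_{\max}^2/(8\Delta^2)\big)<1.$$

Reserve $d_0$ coordinates for each *slot* $(g,l)\in[G]\times[r]$. For $g\in[G]$ and $s\in[A]^r$, the arm $(g,s)$ has $v_{s_l}$ in slot $(g,l)$ for each $l$, and zeros elsewhere. Any remaining arms have zero features and zero misspecification.

**Instances.** Draw the following independently and uniformly: a block $g^*\in[G]$, an index $\mu_g\in[r]$ for each block $g$, and a key $k_{g,l}\in[A]$ for each slot. Call the slot $(g,l)$ *active* if $g=g^*$ or $l\ne\mu_g$. Let $\theta$ equal $2\Delta v_{k_{g,l}}$ in each active slot, and zero elsewhere. For $l\le r$, define

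$$\tilde\gamma^l_{(g,s)}=\begin{cases}-2\Delta\langle v_{k_{g,l}},v_{s_l}\rangle&\text{if }(g,l)\text{ is active and }s_l\ne k_{g,l},\\0&\text{otherwise.}\end{cases}$$

For $r<l\le K$, put $\tilde\gamma^l=0$. Let $\gamma^1,\dots,\gamma^K$ be a uniformly random permutation of these vectors. For each outcome of $(g^*,\mu,k)$, this is an exchangeable law bounded by $\gamma_{\max}$.

The target reward of $(g,s)$ is a sum over the $r$ slots of block $g$. A slot contributes $2\Delta$ if it is active and $s_l=k_{g,l}$. Otherwise it contributes at most $\gamma_{\max}$. Only block $g^*$ has all its slots active. Hence $(g^*,(k_{g^*,l})_{l\le r})$ is the best arm, and it leads by at least $2\Delta-\gamma_{\max}\ge\Delta$. It suffices to bound the mistake probability averaged over these instances.

**Reduction to a search.** Fix $l\le r$ and condition on the target receiving $\tilde\gamma^l$, which has probability $1/K$. Define $\mu'$ by $\mu'_{g^*}=l$ and $\mu'_g=\mu_g$ for $g\ne g^*$. Tell the player the permutation, the vector $\mu'$, and all keys $k_{g,l'}$ with $l'\ne\mu'_g$.

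For $l'\ne l$, the slot $(g,l')$ is active exactly when $l'\ne\mu'_g$. So this information determines all the controls. In the slots $(g,l)$, the vector $\tilde\gamma^l$ cancels every contribution other than an exact match. The target rewards are therefore

$$y_{(g,s)}=y^0_{(g,s)}+2\Delta\,\mathbf 1[g=g^*,\ s_l=k_{g^*,l}],$$

where $y^0$ is known to the player.

Let $D=\{g:\mu'_g=l\}$. Every possible pair $(\mu',g^*)$, that is, every pair with $g^*\in D$, has probability $G^{-1}r^{-(G-1)}$. This has two consequences. First, given the revealed information, $(g^*,k_{g^*,l})$ is uniform on the $H=|D|A$ elements of $D\times[A]$. Second, summing over the at most $r^G$ values of $\mu'$ gives $\mathbb E[1/H]\le r/(GA)$.

Each $c=(g,k)\in D\times[A]$ defines a *cell* $\{(g,s):s_l=k\}$. The cells are disjoint. One of them is raised by $2\Delta$, and the player must output an arm in it.

**The search.** Let $\mathbb P_0$ be the law of the interaction under $y^0$, and $\mathbb P_c$ its law when cell $c$ is raised. Let $T_c$ count the target pulls in cell $c$. Then

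$$\mathrm{KL}(\mathbb P_0,\mathbb P_c)=2\Delta^2\,\mathbb E_0[T_c]/\sigma^2.$$

The two interactions can also be coupled to agree until cell $c$ is pulled, so

$$\mathrm{TV}(\mathbb P_0,\mathbb P_c)\le\mathbb P_0[T_c\ge1]\le\sqrt{\mathbb E_0[T_c]}.$$

Together with Pinsker's inequality, these give $\mathrm{TV}(\mathbb P_0,\mathbb P_c)\le\sqrt{\mathbb E_0[T_c]\,T_e/T}$. Since $\sum_cT_c\le T$, the success probability is at most

$$\frac1H\sum_c\Big(\mathbb P_0[\hat\imath\in\text{cell }c]+\sqrt{\mathbb E_0[T_c]\,T_e/T}\Big)\le\frac1H+\sqrt{\frac{T_e}H}.$$

Take expectations using Jensen's inequality and the bound on $\mathbb E[1/H]$. Summing the resulting mistake probabilities over $l\le r$ proves the theorem. □

The upper and lower bounds now meet.

**Theorem 7.** *Fix $K\ge1$ and $0<\omega\le\alpha<\tau<1$ such that $\rho=(1-\omega)/(\tau-\omega)$ is not an integer. Let $n\to\infty$ with*

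$$d=n^{\alpha+o(1)},\qquad d_e=n^{\omega+o(1)},\qquad T_e=n^{\tau+o(1)},\qquad\Delta\ge8(\rho+1)\gamma_{\max}.$$

*Then $P^*\to\min(1,\lfloor\rho\rfloor/K)$.*

*Proof.* For the upper bound, let $r=\lfloor\rho\rfloor\ge1$. We may assume $r<K$. Choose $\tau'\in(\alpha,\tau)$ with $(1-\omega)/(\tau'-\omega)<r+1$, or equivalently $(1-\tau')/r<\tau'-\omega$. Apply Theorem 1 with

$$m=\lceil n^{\tau'}\rceil,\qquad\delta=1/n,\qquad\eta=\frac{\Delta}{200(r+1)}.$$

Its hypotheses hold for large $n$. Moreover,

$$d_eML/m=n^{\omega+(1-\tau')/r-\tau'+o(1)}\to0.$$

So (3) is at most $(7/8+o(1)+15/200)\Delta<\Delta$, and a loss this small means that no mistake is made. Finally, $N\eta^2/\sigma^2=\Omega(T_e/m)$ grows polynomially in $n$, so (4) tends to $r/K$.

For the lower bound, apply Theorem 6 with

$$r=\min(K,\lfloor\rho\rfloor),\qquad G=\left\lfloor\frac d{r\lceil16(\Delta/\gamma_{\max})^2\ln n\rceil}\right\rfloor,\qquad A=\big\lfloor(n/G)^{1/r}\big\rfloor .$$

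Then $G=n^{\omega+o(1)}$ and $GA=n^{\omega+(1-\omega)/r+o(1)}$. Since $r<\rho$, we have $\omega+(1-\omega)/r>\tau$. Hence $T_e/(GA)\to0$, and the lower bound tends to $r/K$. □

## 6. Bounds Without Controls

We return to a single bandit with rewards $X\theta+\gamma$, where $\|\gamma\|_\infty\le\gamma_{\max}$. In this section the noise is $\mathcal N(0,\sigma^2)$, and the positive numbers $\sigma$ and $\gamma_{\max}$ are known.

**Theorem 8.** *For every integer $r\ge1$ and every $\varepsilon\in(0,1)$, a budget*

$$T=(2r/\varepsilon)^{O(r)}\;d\,n^{1/r}\Big(1+\frac{\sigma^2}{\gamma_{\max}^2}\Big)\ln^2n$$

*suffices for loss at most $39(r+1)\gamma_{\max}$, with probability at least $1-\varepsilon$, in each of the following settings.*

*(a) The parameter $\theta$ is arbitrary and fixed, and $\gamma$ is drawn from a law that the player can sample.*

*(b) The misspecification $\gamma$ is arbitrary and fixed, and $\theta$ is drawn from a prior $\nu$ that the player knows.*

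*Proof.* (a) Let $K=\lceil4r/\varepsilon\rceil$. The player draws $K-1$ independent copies of $\gamma$ and simulates the corresponding controls. Apply Theorem 1 with

$$\delta=\varepsilon/4,\qquad\eta=\gamma_{\max},\qquad m=\lceil2(r+1)dLn^{1/r}\rceil,$$

and with the least $T$ for which $N\ge2\sigma^2\gamma_{\max}^{-2}\ln(16Kn/\varepsilon)$. This $T$ is within the stated budget. Since $M\le2n^{1/r}$, the square root in (3) is at most one. So the loss is at most $38(r+1)\gamma_{\max}$, except with probability $3\varepsilon/4$.

(b) Keep the same $T$, and let $h=\min(\gamma_{\max},\varepsilon\sigma/(4\sqrt T))$. Let $\Gamma$ be a finite $h$-net of $[-\gamma_{\max},\gamma_{\max}]^n$ in the supremum norm. Assign to each algorithm with budget $T$ a vector $f\in[0,1]^\Gamma$, where $f_\gamma$ is the probability of loss above $38(r+1)\gamma_{\max}$ when $\theta\sim\nu$ and the misspecification is $\gamma$. These vectors form a convex set, because algorithms can be mixed at random.

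Suppose that none of them has all coordinates below $7\varepsilon/8$. A separating hyperplane then gives a distribution $\pi$ on $\Gamma$ with $\sum_\gamma\pi_\gamma f_\gamma\ge7\varepsilon/8$ for every algorithm. But part (a), applied to the law $\pi$ and averaged over $\theta\sim\nu$, gives an algorithm for which this sum is at most $3\varepsilon/4$. So some algorithm has $f_\gamma<7\varepsilon/8$ for all $\gamma\in\Gamma$.

Now replace an arbitrary $\gamma$ by its nearest point in $\Gamma$. By Pinsker's inequality, the law of the interaction changes by at most $h\sqrt T/(2\sigma)\le\varepsilon/8$ in total variation. The loss of any arm changes by at most $2h\le(r+1)\gamma_{\max}$. The claim follows. □

For fixed $\varepsilon$, taking $r=\lceil\sqrt{\ln n}\rceil$ gives loss $O(\gamma_{\max}\sqrt{\log n})$ with budget $d\,n^{o(1)}(1+\sigma^2/\gamma_{\max}^2)$.

Both independence and some knowledge of a law are needed. Suppose $d\ge16\ln n$, and take $K=r=G=1$, $A=n$ and $\Delta=\gamma_{\max}\sqrt{d/(16\ln n)}$ in Theorem 6. Its proof gives a joint law of $(\theta,\gamma)$, which the player may know completely, under which $o(n)$ pulls incur loss at least $\Delta$ with probability $1-o(1)$. Thus knowing both laws does not suffice without independence. Conversely, constants are independent random variables, so independence with neither law known includes the worst case.

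## 7. Conclusion

With polynomially many arms and a budget polynomially larger than $d$, the factor $\sqrt d$ in misspecified pure exploration comes from tailoring the errors to the parameter. A constant number of exchangeable controls removes it, and Theorem 7 gives the exact limiting mistake probability for each number of controls.

Several questions remain. The factor $(eK)^r$ in our budget makes the method costly when $n$ is exponential in $d$, and we do not know whether loss $\gamma_{\max}\,\mathrm{polylog}(n)$ is attainable from $d\,\mathrm{polylog}(n)$ measurements. We also do not know whether the loss must grow with $r$. Theorem 8(b) only shows that an algorithm exists, and an efficient one would be valuable. Finally, our symmetry argument needs the noise law to be independent of the rewards, which leaves Bernoulli observations open.
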